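# Competing with the Best Proximal Function on Its Own Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

On a box, the regret of AdaGrad is within a constant factor of the bound of the best diagonal proximal function in hindsight, provided that this bound is evaluated on the subgradients AdaGrad received. With nonlinear losses, the competitor would have received different subgradients. We study the comparison in which each proximal function is evaluated on its own run. Our setting is the box $[-1,1]^d$ with $d\ge2$, a sequence of $T\ge4d$ convex losses that are 1-Lipschitz in $\ell_\infty$, and diagonal weights at least 1.

We prove three results. First, if $d\ge C\log T$, every method that observes one value and one subgradient per round can be forced to have expected regret $\tilde\Omega(\min\{\sqrt{dT},dT^{1/4}\})$ while a fixed proximal function has bound at most $2d$. Second, an algorithm that observes entire loss functions competes with any finite family $S$ of proximal functions, up to a factor $O(\sqrt{\log d})$ and an additive term $\tilde O(d\log|S|)$. Third, when all real weights are allowed and the best bound is at most $B\in[2d,\sqrt{dT}]$, the minimax regret with full information is $\tilde\Theta(B+\sqrt d\,(BT)^{1/4})$. The optimal competitive ratio with full information is therefore $\tilde\Theta((T/d)^{1/4})$. Our algorithms are not computationally efficient.

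## 1 Introduction

Per-coordinate learning rates matter in high dimensions, and there are too many of them to tune by hand. The AdaGrad algorithm of Duchi, Hazan and Singer (2010) sets them automatically. Its oracle inequality says that no fixed choice of rates would have given a much smaller regret bound.

That inequality varies the learning rates while holding the subgradients fixed. A practitioner who reran the optimization with other rates would visit other points and see other subgradients. Duchi et al. point this out in their Section 1.3. We ask whether their inequality can be strengthened to cover such reruns. The answer depends on what the learner observes and on how precisely the competitor may be tuned.

### 1.1 The Benchmark

Let $X=[-1,1]^d$. The losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are fixed in advance, convex, and 1-Lipschitz in $\ell_\infty$, so their subgradients satisfy $\|g\|_1\le1$. Each loss comes with a fixed selection $f_t'(x)\in\partial f_t(x)$. The regret of predictions $x_t\in X$ is
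$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in X}\sum_{t=1}^Tf_t(u).$$

For weights $s\in[1,\infty)^d$, write $\|x\|_s^2=\sum_is_ix_i^2$ and $\|g\|_{1/s}^2=\sum_ig_i^2/s_i$. Mirror descent with the proximal function $\frac12\|x\|_s^2$ is
$$y_1^s=0,\qquad g_t^s=f_t'(y_t^s),\qquad y_{t+1}^s=\Pi\big(y_t^s-\operatorname{diag}(s)^{-1}g_t^s\big),$$
where $\Pi$ clips each coordinate to $[-1,1]$. For every $u\in X$, expanding the square gives
$$\langle g_t^s,y_t^s-u\rangle\le\tfrac12\|y_t^s-u\|_s^2-\tfrac12\|y_{t+1}^s-u\|_s^2+\tfrac12\|g_t^s\|_{1/s}^2.\tag{1}$$
The regret of this run is thus at most
$$B(s)=\frac12\langle\mathbf 1,s\rangle+\frac12\sum_{t=1}^T\|g_t^s\|_{1/s}^2 .$$
Our benchmark is $B^*=\inf_{s\in[1,\infty)^d}B(s)$. For $T\ge d$ we have $d/2\le B^*\le\sqrt{dT}$, the upper bound coming from $s_i=\sqrt{T/d}$.

For linear losses, $g_t^s$ does not depend on $s$, and Corollary 6 of Duchi et al. gives $R(T)\le2\sqrt2\,B^*$. For general losses we distinguish two kinds of learners. After predicting, a *subgradient method* observes only $f_t(x_t)$ and $f_t'(x_t)$, whereas a *full-information algorithm* observes $f_t$ and $f_t'$ everywhere. Both know $d$ and $T$ and may randomize. Theorems 3, 7, 9 and 10 have the following consequence, in which $c$ and $C$ are positive universal constants.

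**Corollary 1** *Let $d\ge2$ and $T\ge4d$.*

*(a) If $d\ge C\log T$, then for every subgradient method there is a loss sequence with $\min_{s\in\{1,4\}^d}B(s)\le2d$ and*
$$\mathbb E R(T)\ge c\min\{\sqrt{dT},\,dT^{1/4}\}/\log T.$$

*(b) Some full-information algorithm has regret $O(d^2\sqrt{\log d}\,\log T)$ on every sequence with $\min_{s\in\{1,4\}^d}B(s)\le2d$.*

*(c) The infimum of the factors $\alpha$ for which some full-information algorithm guarantees $\mathbb ER(T)\le\alpha B^*$ on all sequences lies between $c(T/d)^{1/4}$ and $C(T/d)^{1/4}\log T$.*

In dimension $d=\lceil C\log T\rceil$, parts (a) and (b) give regret $\Omega(T^{1/4})$ with subgradient feedback and polylogarithmic regret with full information. Linearizing the losses costs nothing for worst-case regret, but for this benchmark it costs a power of $T$.

### 1.2 Motivating Examples

**A single kink.** AdaGrad itself misses the benchmark already in one dimension. Fix its parameters $\eta>0$ and $\delta\ge0$. Subgradients $\pm1$ can lead its mirror descent version to only countably many points. Choose $r\in[1/2,3/4]$ outside that set, and let $f_t(x)=|x-r|$ with $f_t'(r)=0$.

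The run with $s=1/r$ reaches $r$ in one step and stays there, so $B^*\le5/4$. AdaGrad either moves by $\eta/(\delta+\sqrt t)$ or lands on the boundary. Its losses in rounds $t$ and $t+1$ therefore sum to at least $\min\{1/4,\eta/(\delta+\sqrt t)\}$, and its regret is $\Omega(\sqrt T)$.

**A moving kink.** A better algorithm could locate a fixed kink. Suppose instead that the competitor makes unpredictable moves of size $\kappa=T^{-1/2}$ and that the kink moves with it. This adds only $O(\kappa^2T)=O(1)$ to its bound, and it lets the competitor avoid a loss of $\kappa$ per round. We force the learner to choose between paying this loss and paying a unit loss with probability $\kappa$. The totals of the two options typically differ by $\sqrt{\kappa T}=T^{1/4}$. Both of our lower bounds implement this idea.

### 1.3 Framework and Outline of Results

From now on $d\ge2$ and $T\ge4d$. We write $[r]_+=\max\{r,0\}$ and $\langle a,b\rangle_{1/s}=\sum_ia_ib_i/s_i$, and $|a|$ denotes the entrywise absolute value. Logarithms are natural unless a base is shown, and tildes hide powers of $\log T$. Each loss varies by at most 2 on $X$.

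Section 2 proves the lower bound for subgradient methods. Section 3 develops a template for full-information algorithms, which applies the AdaGrad weights to slopes of affine minorants of the losses. Section 4 uses the template for finite families. Section 5 treats all weights and obtains
$$R(T)=O\big(B^*\sqrt{\log d}+\sqrt d\,(B^*T)^{1/4}\log T\big).$$
Section 6 proves a matching lower bound, up to the logarithms.

The requirement $s_i\ge1$ plays the role of the term $\delta I$, with $\delta\ge\max_t\|g_t\|_\infty$, in the primal-dual version of AdaGrad. Section 6 also shows that without a floor on the weights, no improvement over regret of order $\sqrt{dT}$ is possible.

### 1.4 Related Work

The closest results are those of Duchi et al. (2010) and McMahan and Streeter (2010), who compare regret bounds on a common sequence of subgradients. Later guarantees for preconditioning are also expressed through the learner's own subgradients (Gupta et al., 2017; Cutkosky and Sarlos, 2019; Cutkosky, 2020). Negative results such as those of Orabona and Pál (2018) and Ou and Wang (2026) on AdaGrad concern particular update rules. For sequences with $B^*\le B$, we know of no earlier bounds beyond the standard $O(\sqrt{dT})$ upper bound and the $\Omega(B)$ lower bound from linear losses.

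Some tuning methods do account for each candidate's own run. Koolen et al. (2014) compete with a range of learning rates for Hedge, where the losses are linear. Carmon and Hinder (2022) tune a scalar step size through repeated runs on one stochastic objective. Our learner makes a single pass over changing nonlinear losses.

Our proofs use several known ideas. Hiding an affine piece under a maximum goes back to Nemirovski and Yudin (1983). Drawing unpredictable bits from a real parameter is the threshold argument of Littlestone (1988), which Gupta and Roughgarden (2017) applied to algorithm selection. The upper bounds use continuous exponential weights (Hazan et al., 2007) with a Gaussian prior (van der Hoeven et al., 2018), a loss correction in the spirit of Cesa-Bianchi et al. (2007), and implicit updates (Kulis and Bartlett, 2010). We bound the movement of exponential weights by their loss as Blum and Burch (2000) do.

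## 2 A Lower Bound for Subgradient Methods

We start with the choice between a sure small loss and a rare large one. This is the usual example behind lower bounds for small losses.

**Lemma 2** *Let $0<\kappa\le1/2$, let $b_1,\dots,b_N$ be independent Bernoulli$(\kappa)$ variables, and set*
$$\gamma_t(\zeta)=\kappa(1-\zeta)+b_t[\zeta-\tfrac12]_+ .$$
*If each $\zeta_t\in[-1,1]$ is independent of $b_t$, then*
$$\mathbb E\Big[\sum_t\gamma_t(\zeta_t)-\min_{\zeta\in\{1/2,1\}}\sum_t\gamma_t(\zeta)\Big]\ge\frac1{16}\min\{N\kappa,\sqrt{N\kappa}\}.$$

**Proof:** Every prediction has expected loss at least $\kappa/2$. The two comparators have total losses $N\kappa/2$ and $\frac12\sum_tb_t$. With $Z=N\kappa-\sum_tb_t$, the left side is therefore at least $\frac12\mathbb E[Z]_+=\frac14\mathbb E|Z|$.

Let $v=\mathbb EZ^2\ge N\kappa/2$. Since $\mathbb EZ^4\le v+3v^2$, Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.\qquad\blacksquare$$

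In the next construction, each loss has an affine piece that is active only at points with a prescribed sign pattern. The slope of this piece steers the competitor toward the patterns of later rounds. A learner that misses the current pattern does not see the slope, so it learns nothing about the next pattern.

**Theorem 3** *Suppose that $d\ge C\log T$ and $B\ge2d$. For every subgradient method there are a loss sequence and a vector $s^\circ\in\{1,4\}^d$ such that $B(s)\le B$ whenever $s^\circ\le s\le2s^\circ$ coordinatewise, and*
$$\mathbb ER(T)\ge\frac c{\log T}\min\big\{\sqrt{dT},\ d^{3/4}(BT)^{1/4}\big\}.$$

**Proof:** Set
$$k=\lceil3\log_2T\rceil,\qquad q=\Big\lfloor\frac d{4k}\Big\rfloor,\qquad\epsilon=\frac1{48k}\min\{1,\sqrt{dB/T}\},\qquad\kappa=\frac\epsilon4 .$$
For large $C$ we have $k\le d/4$ and $q\ge d/(8k)$. Partition the coordinates into a set $K$ of size $k$, a set $P$ made of $q$ groups of size $k$, and a remainder $I$ of size at least $d/2$.

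*The losses.* Let $J_2=K$, and let $J_3,J_4,\dots$ cycle through the groups of $P$. Let $i_2,i_3,\dots$ cycle through $I$. For all $t\ge2$, draw uniform signs $\sigma_{t,j}$ for $j\in J_t$ and a Bernoulli$(\kappa)$ variable $b_t$, all independently. Let $\gamma_t$ be as in Lemma 2.

Define $w_t\in\mathbb R^P$ for $t\ge2$ one coordinate at a time. Before the first round in which $j\in J_t$, set $w_{t,j}=0$. In each round with $j\in J_t$, set $w_{t,j}=\epsilon\sigma_{t,j}$. Between consecutive such rounds, interpolate linearly.

In any step, at most one group makes its initial move of size $\epsilon$, and every other coordinate moves by at most $2\epsilon/q$. Hence $\|w_t\|_\infty\le\epsilon$ and
$$\|w_{t+1}-w_t\|_1\le3k\epsilon\le\frac1{16},\qquad\sum_{t=2}^T\|w_{t+1}-w_t\|_2^2\le qk\epsilon^2+\frac{4Tk\epsilon^2}q.\tag{2}$$

Let $\tau_2=3\epsilon/2$, and let $\tau_t=0$ for $t\ge3$. The first loss is $f_1(x)=-4\epsilon\sum_{j\in K}x_j$. For $t\ge2$, put $f_t=\max\{V_t,W_t\}$, where
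$$\begin{aligned}
\Lambda_t(x)&=\max_{j\in J_t}\sigma_{t,j}(\tau_t-x_j),\\
V_t(x)&=\tfrac12\Lambda_t(x)+\tfrac1{16}\|x_P\|_\infty+\tfrac15\gamma_t(x_{i_t}),\\
W_t(x)&=-\tfrac\epsilon{16}+\langle w_t-w_{t+1},x_P\rangle .
\end{aligned}$$
These losses are convex and 1-Lipschitz in $\ell_\infty$. Wherever $V_t>W_t$, select the subgradient by a rule that depends only on $V_t$ and $x$. Since $\gamma_t\ge0$ on $[-1,1]$, Eq. (2) shows that for $x\in X$,
$$\Lambda_t(x)\ge0\quad\Longrightarrow\quad V_t(x)\ge\tfrac1{16}\|x_P\|_\infty>W_t(x).\tag{3}$$

*The competitor.* Let $s_j^\circ=4$ if $j\in K$ and $\sigma_{2,j}=-1$, and let $s_j^\circ=1$ otherwise. Fix $s$ between $s^\circ$ and $2s^\circ$. We claim that for $t\ge2$,
$$y^s_{t,j}=4\epsilon/s_j\ \ (j\in K),\qquad y^s_{t,j}=w_{t,j}/s_j\ \ (j\in P),\qquad y^s_{t,j}=0\ \ (j\in I).$$
This holds at $t=2$. Suppose that it holds at $t$. Then $\Lambda_t(y_t^s)\le-\epsilon/2$. Indeed, for $t=2$, a coordinate of $K$ is at least $2\epsilon$ if its sign is positive and at most $\epsilon$ otherwise. For $t\ge3$, we have $\sigma_{t,j}y^s_{t,j}\ge\epsilon/2$ on $J_t$. Consequently
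$$V_t(y_t^s)\le-\frac\epsilon4+\frac\epsilon{16}+\frac\epsilon{20}<-\frac\epsilon8\le W_t(y_t^s).$$
The gradient at $y_t^s$ is thus $w_t-w_{t+1}$ on $P$ and zero elsewhere. No clipping occurs, and the claim follows at $t+1$. By Eq. (2),
$$B(s)\le d+3k+\frac12\Big(16k\epsilon^2+qk\epsilon^2+\frac{4Tk\epsilon^2}q\Big)\le\frac{7d}4+\frac d{200}+\frac B{144}\le B.$$

*The learner.* Run the method on $f_1,V_2,\dots,V_T$, and call its predictions $x_t$. In this run $x_t$ is independent of $(\sigma_t,b_t)$, so $\Pr(\Lambda_t(x_t)<0)\le2^{-k}$. Let $\mathcal E$ be the event that $\Lambda_t(x_t)\ge0$ for all $2\le t\le T$. On $\mathcal E$, Eq. (3) shows that the run on $f_1,\dots,f_T$ with the same random bits receives the same feedback and makes the same predictions.

Consider comparators $u$ that equal $3\epsilon/2$ on $K$, vanish on $P$, and lie in $\{1/2,1\}$ on $I$. They have $\Lambda_t(u)=0$ and $f_t(u)=\gamma_t(u_{i_t})/5$ for $t\ge2$. With the minimum taken over these comparators, define
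$$\Gamma=\frac15\sum_{t\ge2}\gamma_t(x_{t,i_t})-\min_u\frac15\sum_{t\ge2}\gamma_t(u_{i_t}).$$
On $\mathcal E$ we have $R(T)\ge\Gamma-2$. In all cases $R(T)\ge-2T$ and $\Gamma\le T$. Therefore
$$\mathbb ER(T)\ge\mathbb E\Gamma-2-3T^22^{-k}\ge\mathbb E\Gamma-3 .$$

Let $M=\min\{T/d,\sqrt{BT/d}\}\ge1$. Each coordinate of $I$ is used in $N\ge T/(2d)$ rounds, so $N\kappa\ge M/(384k)$. Applying Lemma 2 to each coordinate gives $\mathbb E\Gamma\ge c'd\sqrt M/k$ for a universal $c'>0$. For large $C$ this quantity is at least 6, so $\mathbb ER(T)\ge c'd\sqrt M/(2k)$. Since $d\sqrt M$ is the minimum in the statement, some realization of the losses proves the theorem. ∎

Gradient descent with one fixed step size has regret at most $\sqrt{dT}$. Theorem 3 is therefore tight up to the logarithm whenever $T\le dB$. In particular, for $C\log T\le d$ and $4d\le T\le d^2$, a promise that $B^*\le2d$ lets no subgradient method beat the non-adaptive worst-case rate by more than a logarithmic factor.

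## 3 Adaptive Proximal Functions from Minorants

We now turn to full information. Our template relies on a *guide*, which Sections 4 and 5 construct. Before round $t$, the guide proposes a point $\bar z_t\in X$. After seeing $f_t$, it returns an affine function $\ell_t$ with slope $a_t$ and a vector $m_t$ such that
$$0\le f_t-\ell_t\le4\ \text{ on }X,\qquad|a_t|\le m_t,\qquad\|m_t\|_1\le1.\tag{4}$$

The template pays an AdaGrad bound for the affine parts $\ell_t$, and a fraction $\rho$ of the comparator's remainders $f_t(u)-\ell_t(u)$. If these remainders are large, the guide's points should outperform $u$. Giving those points weight proportional to $\rho$ then cancels the charge.

> **Algorithm 1** Exponential weights with an AdaGrad proximal function
>
> **Input:** $\beta\ge d$ and $\rho\in(0,1]$. Set $\theta=\rho/16$ and $h_{1,i}=\beta/d$.
>
> **For** $t=1,2,\dots$:
>
> 1. Let $\mu_t$ be the mean of the density on $X$ given by $p_t(x)\propto\exp\big(-\theta\big[\sum_{\tau<t}F_\tau(x)+\frac12\|x\|_{h_t}^2\big]\big)$.
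> 2. Predict $x_t=(\mu_t+\rho\bar z_t)/(1+\rho)$.
> 3. Receive $f_t$, and obtain $\ell_t$ and $m_t$ from the guide.
> 4. Set $F_t=f_t+\rho(f_t-\ell_t)$ and $h_{t+1,i}=(h_{t,i}^2+m_{t,i}^2)^{1/2}$.

Consider a run of $n\le T$ rounds, and put
$$A=\sum_{t=1}^n\|m_t\|_{1/h_t}^2,\qquad\Sigma=\langle\mathbf1,h_{n+1}\rangle,\qquad\omega=\sqrt{\log d}+\tfrac12 .$$
The first lemma compares the weights with a sequence of slopes on which they were not trained.

**Lemma 4** *We have $\Sigma\le\beta+A/2$. If positive weights $s$ and vectors $a_t^*$ satisfy $\langle\mathbf1,s\rangle+\sum_t\|a_t^*\|_{1/s}^2\le\beta$, then*
$$\sum_{t=1}^n\langle m_t,|a_t^*|\rangle_{1/h_t}\le\omega\beta+A/4 .$$

**Proof:** Summing $h_{t+1,i}-h_{t,i}\le m_{t,i}^2/(2h_{t,i})$ gives the first claim. Since $m_{t,i}\le1\le h_{t,i}$,
$$\sum_t\frac{m_{t,i}^2}{h_{t,i}^2}\le2\sum_t\Big(1-\frac{h_{t,i}^2}{h_{t+1,i}^2}\Big)\le4\log\frac{h_{n+1,i}}{h_{1,i}}\le4\log\frac{d\Sigma}\beta .$$
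The arithmetic-geometric mean inequality gives $\sum_i(\sum_t(a_{t,i}^*)^2)^{1/2}\le\beta/2$. By Cauchy–Schwarz in each coordinate, the sum in the statement is at most $\beta\sqrt{\log(d\Sigma/\beta)}$. As $\sqrt{\log r}\le r/2$ for $r\ge1$, this is at most $\beta\sqrt{\log d}+\Sigma/2$. Now apply the first claim. ∎

The regret analysis uses the following result of Brascamp and Lieb (1976, Theorem 5.1). If a probability density is a log-concave function times $\exp(-\frac12\langle x,Hx\rangle)$, with $H\succ0$, then its covariance is at most $H^{-1}$.

**Lemma 5** *For every $u\in X$, Algorithm 1 satisfies*
$$(1+\rho)\sum_{t=1}^n\big[f_t(x_t)-f_t(u)\big]\le\rho\sum_{t=1}^n\big[f_t(\bar z_t)-\ell_t(u)\big]+\frac54A+\frac\beta2+\frac{16d\log T}\rho+6 .$$

**Proof:** Write $\phi_t=f_t-\ell_t$. The function $F_t=\ell_t+(1+\rho)\phi_t$ is convex and 3-Lipschitz. Expectations below are under $p_t$.

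The Brascamp–Lieb inequality applies to $p_t$ and to all its exponential tilts. The second derivative of $r\mapsto\log\mathbb Ee^{-r\ell_t}$ is therefore at most $\|m_t\|_{1/h_t}^2/\theta$, which gives
$$\log\mathbb Ee^{-2\theta\ell_t}\le-2\theta\,\mathbb E\ell_t+2\theta\|m_t\|_{1/h_t}^2 .$$
Using $e^{-r}\le1-r+r^2/2$ for $r\ge0$, together with $0\le\phi_t\le4$ and $\rho=16\theta\le1$, we also get
$$\log\mathbb Ee^{-2\theta(1+\rho)\phi_t}\le-2\theta\big[1+\rho-4\theta(1+\rho)^2\big]\mathbb E\phi_t\le-2\theta\,\mathbb E\phi_t .$$
The Cauchy–Schwarz and Jensen inequalities now yield
$$\log\mathbb Ee^{-\theta F_t}\le-\theta f_t(\mu_t)+\theta\|m_t\|_{1/h_t}^2.\tag{5}$$

Let $Z_t$ be the normalizer of $p_t$ relative to the uniform probability measure on $X$. Then $Z_1\le1$, and $Z_{t+1}\le Z_t\,\mathbb Ee^{-\theta F_t}$ because $h_{t+1}\ge h_t$. Summing Eq. (5) gives
$$\sum_tf_t(\mu_t)\le A-\theta^{-1}\log Z_{n+1}.$$
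The set $(1-1/T)u+X/T$ has uniform measure $T^{-d}$, and on it $\sum_tF_t(x)\le\sum_tF_t(u)+6$. Hence
$$\sum_tf_t(\mu_t)\le A+(1+\rho)\sum_tf_t(u)-\rho\sum_t\ell_t(u)+\frac\Sigma2+\frac{d\log T}\theta+6 .$$
To finish, use $(1+\rho)f_t(x_t)\le f_t(\mu_t)+\rho f_t(\bar z_t)$ and $\Sigma\le\beta+A/2$. ∎

We choose $\beta$ by doubling.

**Lemma 6** *Let $E_0\le E_1\le\dots\le E_T$, where $E_t$ is known after round $t$. Suppose that for each $\beta\ge\beta_0$, a procedure with parameter $\beta$ has regret at most $\Phi(\beta)$ over any block of rounds that begins when the procedure is started and ends at a round $t$ with $E_t\le\beta$. Then some algorithm has regret at most $\sum_\beta(\Phi(\beta)+2)$, where $\Phi\ge0$ and $\beta$ ranges over the numbers $2^j\beta_0\le\max\{\beta_0,2E_T\}$ with $j\ge0$.*

**Proof:** In round $t$, use the smallest $\beta=2^j\beta_0$ with $\beta\ge E_{t-1}$, and restart when this value changes. Among the rounds that use a given $\beta$, all but possibly the last have $E_t\le\beta$. The last contributes at most 2. ∎

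## 4 Finite Families of Proximal Functions

With full information the learner can simulate every run in a finite family. Our first guide averages the tangents of these runs, and it favors runs whose slopes are cheap under the current weights $h_t$.

**Theorem 7** *For every finite $S\subset[1,\infty)^d$ with $|S|\ge2$, there is a deterministic full-information algorithm that on every loss sequence satisfies*
$$R(T)\le C\sqrt{\log d}\,\Big(\min_{s\in S}B(s)+d\log|S|\log T\Big).$$

**Proof:** Let $\nu=\log(2|S|)>1$ and $\beta_0=d\nu\log T$, and define
$$E_t=\min_{s\in S}\Big\{\langle\mathbf1,s\rangle+\sum_{\tau\le t}\|g_\tau^s\|_{1/s}^2\Big\}.$$
Then $E_T=2\min_SB(s)$. By Lemma 6, it suffices to obtain regret $O(\omega\beta)$ on a block ending at a round with $E_t\le\beta$. Number the rounds of the block $1,\dots,n$, and let $s^*$ attain the minimum at its last round. The simulated runs are never restarted.

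Take $\rho=1/\nu$ and $\lambda=\nu/\beta\le1/2$. Let $\pi_1$ be uniform on $\{s\in S:\langle\mathbf1,s\rangle\le\beta\}$, a set that contains $s^*$. With expectations over $s\sim\pi_t$, the guide is
$$\bar z_t=\mathbb E\,y_t^s,\qquad\ell_t(x)=\mathbb E\big[f_t(y_t^s)+\langle g_t^s,x-y_t^s\rangle\big],\qquad m_t=\mathbb E|g_t^s| .$$
It satisfies Eq. (4). Update $\pi_{t+1}(s)\propto\pi_t(s)e^{-\lambda c_t(s)}$, where
$$c_t(s)=\langle m_t,|g_t^s|\rangle_{1/h_t}+\|g_t^s\|_{1/s}^2\in[0,2].$$

Let $M=\sum_t\mathbb E_{\pi_t}c_t$, and note that $A\le M$. Since $e^{-r}\le1-r/2$ on $[0,1]$, we have $\log\mathbb E_{\pi_t}e^{-\lambda c_t}\le-\frac\lambda2\mathbb E_{\pi_t}c_t$. Telescoping the normalizers and applying Lemma 4 gives
$$M\le2\sum_tc_t(s^*)+\frac{2\log|S|}\lambda\le2\Big(\omega\beta+\frac M4+\beta\Big)+2\beta .$$
Thus $A\le M\le(4\omega+8)\beta$.

Next, $\pi_{t+1}(s)\ge\pi_t(s)(1-\lambda c_t(s))$, so the total variation distance between $\pi_t$ and $\pi_{t+1}$ is at most $\lambda\mathbb E_{\pi_t}c_t$. On the support of $\pi_1$, the quantity $D_t(s)=\frac12\|y_t^s-u\|_s^2$ lies in $[0,2\beta]$. Convexity, Eq. (1) and summation by parts give
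$$\sum_t\big[f_t(\bar z_t)-\ell_t(u)\big]\le\sum_t\mathbb E_{\pi_t}[D_t-D_{t+1}]+\frac M2\le2\beta+2\beta\lambda M+\frac M2 .$$
After multiplication by $\rho$, the right side is at most $2\beta+5M/2$. Also $d\log T/\rho=\beta_0\le\beta$. Every term on the right of Lemma 5 is therefore $O(\omega\beta)$. ∎

If each weight is stored in $O(\log T)$ bits, the additive term is $\tilde O(d^2)$. For such competitors, the oracle inequality extends to their own runs at the cost of a factor $O(\sqrt{\log d})$ and a term that grows only polylogarithmically in $T$.

## 5 All Diagonal Proximal Functions

Theorem 7 does not extend to all weights by discretization, because an arbitrarily small change in $s$ can alter the run completely. We discretize the *implicit* runs instead:
$$z_1^s=0,\qquad z_{t+1}^s=\operatorname*{argmin}_{z\in X}\Big\{f_t(z)+\frac12\|z-z_t^s\|_s^2\Big\},\qquad a_t^s=\operatorname{diag}(s)(z_t^s-z_{t+1}^s).$$
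By optimality, $z_{t+1}^s=\Pi(z_t^s-\operatorname{diag}(s)^{-1}g)$ for some $g\in\partial f_t(z_{t+1}^s)$, and $a_t^s-g$ is an outward normal to $X$ at $z_{t+1}^s$. Clipping only shortens the step in each coordinate. Hence
$$\|a_t^s\|_1\le1,\qquad f_t(x)\ge f_t(z_{t+1}^s)+\langle a_t^s,x-z_{t+1}^s\rangle\quad\text{for all }x\in X.\tag{6}$$

Let $\mathcal G=\{s\in[1,4T]^d:Ts\in\mathbb Z^d\}$, which has at most $(4T^2)^d$ elements. In this section we use
$$E_t=\min_{s\in\mathcal G}\Big\{\langle\mathbf1,s\rangle+\sum_{\tau\le t}\|a_\tau^s\|_{1/s}^2\Big\}.$$

**Lemma 8** *On every loss sequence, $E_T\le14B^*$.*

**Proof:** Choose $s$ with $B(s)\le2B^*\le2T$, and round each coordinate up to obtain $s'\in\mathcal G$. Write $y_t,g_t$ for the explicit run of $s$, and $z_t,a_t$ for the implicit run of $s'$. Then
$$\begin{aligned}
\|z_{t+1}-y_{t+1}\|_s^2&\le\|z_{t+1}-y_t\|_s^2+2\langle g_t,z_{t+1}-y_t\rangle+\|g_t\|_{1/s}^2,\\
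\|z_t-y_t\|_{s'}^2&=\|z_{t+1}-y_t\|_{s'}^2+2\langle a_t,z_{t+1}-y_t\rangle+\|a_t\|_{1/s'}^2 .
\end{aligned}$$
Eq. (6) at $x=y_t$ and the subgradient inequality at $y_t$ imply $\langle g_t-a_t,z_{t+1}-y_t\rangle\le0$. Subtracting the two displays and using $s_i\le s_i'\le s_i+1/T$ gives
$$\|z_{t+1}-y_{t+1}\|_s^2\le\|z_t-y_t\|_s^2+\frac{4d}T+\|g_t\|_{1/s}^2-\|a_t\|_{1/s'}^2 .$$
Sum over $t$, recalling that $z_1=y_1$. We obtain $E_T\le2B(s)+5d\le14B^*$. ∎

The minorant in Eq. (6) touches $f_t$ at $z_{t+1}^s$, which is known one round too late to be played. This delay costs the guide up to $\sqrt{\beta T}$, and it is the source of the second term below.

**Theorem 9** *There is a deterministic full-information algorithm that on every loss sequence satisfies*
$$R(T)\le C\Big(B^*\sqrt{\log d}+\sqrt d\,(B^*T)^{1/4}\log T\Big).$$

**Proof:** We apply Lemma 6 with $\beta_0=d$. Consider a block ending at a round with $E_t\le\beta$, and number its rounds $1,\dots,n$. Let $s\in\mathcal G$ attain the minimum at its last round. Write $z_t=z_t^s$ and $a_t^*=a_t^s$, and let $\ell_t^*$ be the minorant in Eq. (6). The implicit runs are never restarted. Take
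$$\rho=\sqrt d/(\beta T)^{1/4}\le1 .$$

*The guide's points.* Run Hedge on $\mathcal G$, charging each element the value of $f_t$ at its current implicit iterate. Let $\bar z_t$ be the weighted average of those iterates. For losses of range 2, Hedge tuned to horizon $T$ has regret at most $\sqrt{2T\log|\mathcal G|}$ at every time up to $T$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Because $s_i\ge1$, we have $f_t(z_t)-f_t(z_{t+1})\le\|z_t-z_{t+1}\|_\infty\le\|a_t^*\|_{1/s}$. Therefore
$$\sum_tf_t(\bar z_t)\le\sum_tf_t(z_{t+1})+\sqrt{\beta T}+\sqrt{2dT\log(4T^2)}.\tag{7}$$

*The guide's minorants.* For $\|a\|_1\le1$, the highest minorant of $f_t$ on $X$ with slope $a$ is
$$\ell_{t,a}(x)=\langle a,x\rangle+\min_{z\in X}\{f_t(z)-\langle a,z\rangle\}.$$
It is concave in $a$, and $\ell_{t,a_t^*}=\ell_t^*$. The guide maintains a slowly moving point $v_t\in X$, starting from $v_1=0$, and chooses
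$$a_t=\operatorname*{argmin}_{\|a\|_1\le1}\big\{\|a\|_{1/h_t}^2-\rho\,\ell_{t,a}(v_t)\big\},\qquad\ell_t=\ell_{t,a_t},\qquad m_t=|a_t| .$$
The function $f_t-\ell_t$ is 2-Lipschitz and has minimum zero on $X$, so Eq. (4) holds. First-order optimality of $a_t$ gives
$$\rho\big[\ell_t^*(v_t)-\ell_t(v_t)\big]\le2\langle a_t,a_t^*-a_t\rangle_{1/h_t}.$$
Summing and applying Lemma 4,
$$\rho\sum_t\big[\ell_t^*(v_t)-\ell_t(v_t)\big]\le2\omega\beta-\frac32A.\tag{8}$$

*The slowly moving point.* Update each coordinate by
$$v_{t+1,i}=\Pi(v_{t,i}-\eta_{t,i}a_{t,i}),\qquad\eta_{t,i}=\frac{\sqrt{T/\beta}}{T/d+\sum_{\tau\le t}|a_{\tau,i}|}.$$
Comparison with an integral shows that for each $i$,
$$\sum_t|v_{t+1,i}-v_{t,i}|\le\sum_t\eta_{t,i}|a_{t,i}|\le L,\qquad\text{where }L=\sqrt{T/\beta}\,\log(1+d).$$
Gradient descent on $[-1,1]$ with nonincreasing step sizes has regret at most $2/\eta_{n,i}+\frac12\sum_t\eta_{t,i}a_{t,i}^2$ (Zinkevich, 2003). Summing over $i$ and using $\sum_t\|a_t\|_1\le T$ gives
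$$\sum_t\big[\ell_t(v_t)-\ell_t(u)\big]\le4\sqrt{\beta T}+dL/2.\tag{9}$$

The point $v_t$ also moves slowly enough for the implicit run to compete with it. In each coordinate,
$$\sum_t(z_{t,i}-z_{t+1,i})z_{t+1,i}\le\frac12,\qquad\sum_t(z_{t+1,i}-z_{t,i})v_{t,i}\le2+L .$$
The first inequality follows from $(b-b')b'\le\frac12(b^2-b'^2)$, and the second from summation by parts. Multiplying by $s_i$ and summing over $i$, we get
$$\sum_t\big[f_t(z_{t+1})-\ell_t^*(v_t)\big]=\sum_t\langle a_t^*,z_{t+1}-v_t\rangle\le\beta(L+3).\tag{10}$$

*Conclusion.* Since $d\le\beta$ and $d\le T$, Eqs. (7)–(10) combine to give
$$\rho\sum_t\big[f_t(\bar z_t)-\ell_t(u)\big]\le(2\omega+3)\beta-\frac32A+O\big(\rho\sqrt{\beta T}\log T\big).$$
The negative term cancels $5A/4$ in Lemma 5. Our choice of $\rho$ makes both $\rho\sqrt{\beta T}$ and $d/\rho$ equal to $\sqrt d\,(\beta T)^{1/4}$. The regret on the block is thus
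$$O\big(\omega\beta+\sqrt d\,(\beta T)^{1/4}\log T\big).$$
By Lemma 8, the sum in Lemma 6 runs over $\beta\le28B^*$, and both terms sum geometrically. ∎

## 6 A Matching Lower Bound with Full Information

A full-information learner sees the hidden pieces of Section 2. To defeat it, we store the competitor's future moves in the binary digits of its weights.

**Theorem 10** *Let $2d\le B\le\sqrt{dT}$. For every full-information algorithm there is a loss sequence with $B^*\le B$ and*
$$\mathbb ER(T)\ge c\big(B+\sqrt d\,(BT)^{1/4}\big).$$

**Proof:** We give one random sequence for each term, and the larger of the two bounds proves the theorem. Unused rounds have zero loss.

*The first term.* Give each coordinate $n=\lfloor T/d\rfloor\ge T/(2d)$ losses $\pm Bx_i/\sqrt{dT}$ with independent uniform signs. The weights $s_i=B/d$ have $B(s)\le B$. The learner's expected loss is zero, and a sum of $n$ signs has expected absolute value at least $\sqrt{n/3}$. The expected regret is therefore at least $B/\sqrt6$.

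*The second term.* Let $N=\lfloor T/(2d)\r\rfloor\ge T/(3d)$ and $\kappa=\frac14\sqrt{B/T}\le\frac14$. Form $\lfloor d/2\rfloor$ disjoint pairs of coordinates. Give each pair $2N+1$ consecutive rounds, with independent randomness. This uses at most $T$ rounds.

Call the coordinates of one pair $(\xi,\zeta)$. Draw $\eta$ uniformly from $(1/2,1)$, a uniform sign $\sigma_0$, and Bernoulli$(\kappa)$ variables $b_1,\dots,b_N$. Let $r_j$ be the $j$th midpoint in a binary search for $\eta$ in $(1/2,1)$. Almost surely there are no ties. Set $\sigma_j=-\sigma_{j-1}$ if $\eta>r_j$, and $\sigma_j=\sigma_{j-1}$ otherwise.

The pair's first loss is $-2\kappa\sigma_0\xi$. For $j=1,\dots,N$, it is followed by the two losses
$$U_j=4\kappa\big[|\xi|-2\kappa r_j\big]_+,\qquad G_j=\tfrac13\big[\kappa(1-\zeta)-\sigma_j\xi\big]_++\tfrac13b_j\big[\zeta-\tfrac12\big]_+,$$
in this order. All are convex and 1-Lipschitz in $\ell_\infty$.

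Give the pair the weights $(1/\eta,1)$. The first loss moves the competitor to $(2\kappa\eta\sigma_0,0)$. Suppose that it is at $(2\kappa\eta\sigma_{j-1},0)$ when $U_j$ arrives. If $\eta<r_j$, the gradient vanishes. If $\eta>r_j$, the gradient is $(4\kappa\sigma_{j-1},0)$, and the step negates $\xi$. In both cases the next point is $(2\kappa\eta\sigma_j,0)$. Since $2\eta>1$, the loss $G_j$ vanishes near this point, and the competitor stays there.

Each pair thus contributes at most $3/2+2\kappa^2+8\kappa^2N\le2+8\kappa^2N$ to the bound. With weight 1 on any unpaired coordinate,
$$B^*\le d+4d\kappa^2N\le d+B/8\le B.$$

Now compare the learner with the points $(0,1/2)$ and $(0,1)$. Both have zero loss in the first round and on every $U_j$. The learner has expected loss zero in the first round and nonnegative loss on every $U_j$.

The losses before $G_j$, including $U_j$, depend on $\eta$ only through the first $j-1$ outcomes of the search. The prediction for $G_j$ is therefore independent of $(\sigma_j,b_j)$. With $\gamma_j$ as in Lemma 2,
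$$3G_j(\xi,\zeta)\ge\gamma_j(\zeta)-\sigma_j\xi,$$
and equality holds at both comparators. At the learner's prediction, $\sigma_j\xi$ has mean zero. By Lemma 2, each pair contributes at least $\frac1{48}\min\{N\kappa,\sqrt{N\kappa}\}$ to the expected regret.

Finally, $N\kappa\ge\sqrt{BT}/(12d)$ and $\sqrt{BT}\ge d$, so this minimum is at least $(BT)^{1/4}/(12\sqrt d)$. There are at least $d/3$ pairs, which gives the second term. ∎

Unlike Theorem 3, this construction needs weights specified to about $N$ binary digits. For fixed $d$, Theorem 7 shows that $O(\log T)$ digits could not force an additive term polynomial in $T$.

The construction also explains the floor on the weights. Multiply each pair's first loss, the losses $U_j$, and all weights by $\delta\in(0,1)$. The competitor's run and the regret estimate are unchanged, while its bound is multiplied by $\delta$. With $\kappa=1/4$ and $\delta$ arbitrarily small, every learner has regret $\Omega(\sqrt{dT})$ although the competitor's bound is arbitrarily close to zero.

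Theorems 9 and 10 also determine the additive cost of keeping the multiplier of $B^*$ small.

**Corollary 11** *Some full-information algorithm satisfies*
$$R(T)=O\big(B^*\sqrt{\log d}+d^{2/3}T^{1/3}\log^{4/3}T\big).$$
*Conversely, suppose that an algorithm guarantees $\mathbb ER(T)\le\alpha B^*+\Delta$ on all sequences, where $1\le\alpha\le c(T/d)^{1/4}$. Then $\Delta\ge c\,(d^2T/\alpha)^{1/3}$.*

**Proof:** The first claim follows from Theorem 9 and the inequality $a^{1/4}b^{3/4}\le a+b$. For the second, let $c_0\le1$ be the constant of Theorem 10, and take $B=(c_0/(2\alpha))^{4/3}d^{2/3}T^{1/3}$. For small $c$, the restrictions on $\alpha$ place $B$ in $[2d,\sqrt{dT}]$. Since $c_0\sqrt d\,(BT)^{1/4}=2\alpha B$, Theorem 10 gives
$$\Delta\ge\alpha B=(c_0/2)^{4/3}(d^2T/\alpha)^{1/3}.\qquad\blacksquare$$

**Proof of Corollary 1:** Part (a) is Theorem 3 with $B=2d$, and part (b) is Theorem 7 with $S=\{1,4\}^d$. The lower bound in (c) is Theorem 10 with $B=2d$. The upper bound follows from Theorem 9, because $B^*\ge d/2$ implies $\sqrt d\,(B^*T)^{1/4}\le2B^*(T/d)^{1/4}$. ∎

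## 7 Conclusions

For nonsmooth Lipschitz losses on a box, the oracle inequality of AdaGrad does not survive when each competitor is evaluated on its own subgradients. Once $d\ge C\log T$, subgradient methods fail even against coarsely tuned weights. Full information restores the inequality for finite families, up to a factor $O(\sqrt{\log d})$ and an additive term $\tilde O(d\log|S|)$. Against all real weights at least 1, the best ratio with full information is $\tilde\Theta((T/d)^{1/4})$.

Several questions remain open. We have matched the lower bound for subgradient methods only when $T\le dB$. Our algorithms may simulate exponentially many runs, and we do not know whether this cost, or the factor $\sqrt{\log d}$, is necessary. Our lower bounds use sharp kinks, so smooth losses may permit stronger guarantees.
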